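# Pointwise consistency of kernel-based quantile regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Kernel-based quantile regression is known to approach the conditional quantile function in probability and in $L_1$. Neither statement implies that the prediction at a given input ever settles down. We prove that every universal kernel admits a deterministic, distribution-free sequence of regularization parameters for which the predictions converge at almost every input, with probability one, whenever the response is integrable. Analogous results hold for support vector classification and kernel ridge regression. What matters is how many different values the regularization parameter takes. For the Gaussian kernel and parameters from a geometric grid, under the usual decay condition, this consistency holds if and only if the number of values in $[e^{-1/t},t]$ is bounded in $t$. With a power law, the Gaussian estimator can be unbounded almost everywhere even for a uniform design on an interval and a continuous quantile function.

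KEY WORDS: almost everywhere convergence; kernel; quantile regression; regularization; support vector machine; universal consistency

## 1. INTRODUCTION

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent observations from an unknown distribution $P$ on $\mathcal X\times\mathbb R$, where $\mathcal X\subset\mathbb R^m$ is closed. We write $P_X$ for the marginal distribution, $D_n$ for the empirical distribution of the first $n$ observations, and $|P|_1:=\mathbb E_P|Y|$. Fix $\tau\in(0,1)$ and let $F^*_{\tau,P}(x)$ be the compact interval of conditional $\tau$-quantiles. If $|P|_1<\infty$, this is for almost all $x$ the set of minimizers of

$$\mathcal C_x(q):=\mathbb E\,[L_\tau(Y-q)\mid X=x],\qquad L_\tau(r):=r(\tau-\mathbf 1_{\{r<0\}}),$$

see Koenker and Bassett [1]. Let $k$ be a continuous kernel on $\mathcal X$ with $k(x,x)\le1$, reproducing kernel Hilbert space $H$ and feature map $\Phi(x):=k(\cdot,x)$. Put

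$$\mathcal R_P(f):=\mathbb E_PL_\tau(Y-f(X)),\qquad f_{P,\lambda}:=\arg\min_{f\in H}\ \mathcal R_P(f)+\lambda\|f\|_H^2. \tag{1}$$

Kernel-based quantile regression (KBQR) is the estimator $f_{D_n,\lambda_n}$ of [2, 3].

Christmann and Steinwart [4] showed that KBQR is risk consistent and converges to the quantile function in $P_X$-probability. They asked whether this weak mode of convergence can be strengthened. Hable and Christmann [5] obtained convergence in $L_1(P_X)$, and Köhler [6] extended this to other losses. Additional assumptions on $P$ yield rates in integral norms [7–9] and, for least squares, in the supremum norm [10].

The distribution-free results leave open whether the prediction at almost every input is badly wrong infinitely often. We call KBQR *strongly universally pointwise consistent* if, for every $P$ with $|P|_1<\infty$, with probability one

$$\operatorname{dist}\big(f_{D_n,\lambda_n}(x),F^*_{\tau,P}(x)\big)\to0\quad\text{for }P_X\text{-almost all }x. \tag{2}$$

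This notion is classical for local averaging rules, see Devroye [11], Algoet and Györfi [12], Walk [13] and [14, Chapter 25]. Their bias is controlled by differentiation of measures. KBQR is not a local average, and we know of no published result of the form (2) for it.

For a fixed $P$, convergence in probability gives (2) along a subsequence, but this subsequence depends on $P$. Since there are no distribution-free rates [14, Chapter 3], the Borel–Cantelli lemma does not provide a common one. Theorem 3 shows that one sequence $(\lambda_n)$ nevertheless works for all $P$. Theorem 5 identifies these sequences for Gaussian and other analytic kernels. Theorem 6 shows that the customary power laws fail already for a uniform design.

Section 2 reduces the problem to the functions $f_{P,\lambda}$. Section 3 states the main results, and Section 4 applies them to common kernels. The Appendix contains the proofs.

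## 2. REDUCTION TO INFINITE-SAMPLE KBQR

For $|P|_1<\infty$ the minimizer in (1) exists and is unique [4, Proposition 3]. Comparison with $0$ gives

$$\mathcal R_P(f_{P,\lambda})+\lambda\|f_{P,\lambda}\|_H^2\le|P|_1. \tag{3}$$

We call $(\lambda_n)\subset(0,1)$ *admissible* if $\lambda_n\to0$ and $\lambda_n^{2+\delta}n\to\infty$ for some $\delta>0$. This is the condition for almost sure consistency in [4], where the following fact is implicit.

**Proposition 1.** *If $(\lambda_n)$ is admissible and $|P|_1<\infty$, then $\|f_{D_n,\lambda_n}-f_{P,\lambda_n}\|_\infty\to0$ almost surely.*

For admissible sequences, (2) therefore depends only on the set of values

$$\Lambda:=\{\lambda_n:n\ge1\}=\{\ell_1>\ell_2>\cdots\}.$$

We also need two stability properties. Let $W$ denote the Wasserstein distance of order one.

**Lemma 2.** *Let $\lambda>0$.*

*(i) If $\Phi$ is Lipschitz on a compact set $I\subset\mathcal X$, then $P\mapsto f_{P,\lambda}\in H$ is $W$-continuous on the distributions on $I\times\mathbb R$ with $|P|_1<\infty$.*

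*(ii) Let $P=\sum_x\mu_x\delta_{(x,y_x)}$ be finitely supported, $u\in H$ and $h_x\in\partial L_\tau(y_x-u(x))$. Then*

$$\|f_{P,\lambda}-u\|_H\le\lambda^{-1}\Big\|2\lambda u-\sum_x\mu_xh_x\Phi(x)\Big\|_H .$$

## 3. MAIN RESULTS

We call $k$ *universal* if every compactly supported continuous function on $\mathcal X$ is a uniform limit of elements of $H$. For compact $\mathcal X$ this is the usual notion. Given $\Psi:(0,1)\to(0,1)$, we call $\Lambda$ *$\Psi$-sparse* if there is an integer $K$ with

$$\ell_{j+K}\le\Psi(\ell_j)\quad\text{for all }j. \tag{4}$$

Since $K$ can be enlarged, it suffices to check (4) for large $j$.

**Theorem 3.** *For every universal kernel $k$ there is a function $\Psi:(0,1)\to(0,1)$, depending only on $k$, such that KBQR is strongly universally pointwise consistent for every admissible sequence whose set of values is $\Psi$-sparse.*

Such sequences always exist: put $\ell_{j+1}:=\min\{\Psi(\ell_j),\ell_j/2\}$ and, for large $n$, round $n^{-1/4}$ up to the nearest $\ell_j$. The theorem assumes nothing about $P_X$, about smoothness, or about uniqueness of the quantiles.

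The proof shows that any local correction of $f_{P,\ell_j}$ is affordable at the parameter $\ell_{j+K}$. The gains from such corrections are then bounded by a telescoping series, although no rate is available for the individual terms. Kolmogorov's theorem on lacunary partial sums of Fourier series [15] is a linear antecedent. We also borrow the averaging over shifted dyadic grids of Garnett and Jones [16].

*Remark.* The same $\Psi$ works for other losses. With the hinge loss, almost surely, the predicted label is eventually the Bayes label at almost every $x$ with $P(Y=1\mid x)\ne1/2$. With the least squares loss, $\mathbb E Y^2<\infty$ and $\lambda_n^{3+\delta}n\to\infty$, almost surely $f_{D_n,\lambda_n}(x)\to\mathbb E[Y\mid X=x]$ at almost every $x$.

To make $\Psi$ explicit, consider

$$k(x,x')=\int_{\mathbb R^m}e^{i\langle\xi,x-x'\rangle}S(\xi)\,d\xi \tag{5}$$

with an even probability density $S$. We say that $k$ is

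- of *Matérn type* if $S(\xi)\ge c(1+|\xi|)^{-C}$ and $\int|\xi|^cS(\xi)\,d\xi<\infty$,
- of *analytic type* if $S(\xi)\ge c\exp(-|\xi|^C)$ and $\int e^{c|\xi|}S(\xi)\,d\xi<\infty$,

for some $c,C>0$. The first class contains the Matérn and Laplace kernels. The second contains the Gaussian kernels $\exp(-\gamma^{-2}|x-x'|^2)$ and the inverse multiquadrics.

**Proposition 4.** *Kernels of both types are universal. In Theorem 3 one can take $\Psi(t)=t^2$ for Matérn type and $\Psi(t)=e^{-1/t}$ for analytic type.*

The second condition is severe, but it is also necessary. Call an infinite set $\{\ell_1'>\ell_2'>\cdots\}$ *separated* if $\sup_j\ell'_{j+1}/\ell'_j<1$. Infinite subsets of a geometric grid are separated.

**Theorem 5.** *Let $k$ be of analytic type, let $\mathcal X$ contain a line segment, and let $(\lambda_n)$ be admissible. If $\Lambda$ is separated, then KBQR is strongly universally pointwise consistent if and only if*

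$$\sup_{0<t<1}\ \#\big(\Lambda\cap[e^{-1/t},t]\big)<\infty. \tag{6}$$

*For arbitrary $\Lambda$, condition (6) is sufficient. If some separated subset of $\Lambda$ violates (6), then there is a $P$ with $|P|_1<\infty$, under which $Y$ is a function of $X$, such that with probability one*

$$\limsup_{n\to\infty}|f_{D_n,\lambda_n}(x)|=\infty\quad\text{for }P_X\text{-almost all }x. \tag{7}$$

In the counterexample, KBQR fits all points of a tight cluster except one, where it makes a large error. As $\lambda$ decreases, the error moves through the cluster. Additional points of very small mass prevent it from disappearing while $\lambda$ falls from $t$ to $\exp(-t^{-\beta})$, for a small $\beta>0$.

That construction uses an irregular design and unbounded responses. For slowly changing parameters neither is needed.

**Theorem 6.** *Let $\mathcal X$ be a compact interval, $X$ be uniform on $\mathcal X$, and $k$ be a Gaussian kernel. Let $(\lambda_n)$ be admissible with $\log\lambda_{n+1}/\log\lambda_n\to1$. Then there is a dense $G_\delta$ set of functions $f\in C(\mathcal X)$ such that, for $Y=f(X)$, (7) holds with probability one.*

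This is an analogue of the divergence theorem of Grünwald [17] and Marcinkiewicz [18] for Lagrange interpolation. The proof uses the trigonometric sums from Fejér's example of a divergent Fourier series [19].

## 4. EXAMPLES

### 4.1. Matérn kernels

Round $n^{-1/3}$ up to the nearest number of the form $2^{-2^j}$. Then $n^{-1/3}\le\lambda_n\le n^{-1/6}$ for large $n$. By Proposition 4 this one sequence gives (2) for every Matérn kernel, in every dimension and at every quantile level.

### 4.2. Gaussian kernels

Here no admissible sequence with $\lambda_n\le n^{-a}$ for large $n$ works, however small $a>0$ is. Indeed, $\lambda_n\ge n^{-1/2}$ for large $n$. Along $n_{i+1}:=n_i^{\lceil1/a\rceil}$ with $n_1$ large, we thus have $\lambda_{n_i}^C\le\lambda_{n_{i+1}}\le\lambda_{n_i}^2$ for a constant $C$. These values form a separated set violating (6).

The simulation in [4] uses a uniform design, a Gaussian kernel, $\lambda_n=n^{-1/3}/700$ and analytic quantile curves, and it finds decreasing maximal errors. By Theorem 6, the same estimator with the same design diverges almost everywhere for a generic continuous curve observed without noise.

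## 5. CONCLUSION

The convergence in $P_X$-probability established in [4] can be strengthened to almost everywhere convergence for every universal kernel, without any further assumption on $P$. It suffices to change the regularization parameter rarely. For analytic kernels and separated parameter sets we determined exactly how rarely. We do not know whether any sparsity is necessary for Matérn kernels, and our results do not cover data-dependent parameters.

## APPENDIX

Auxiliary symbols are local to each proof, and $c,C$ denote positive constants that may change. We write $\mathcal P_N$ and $\mathcal T_N$ for the real algebraic and trigonometric polynomials of degree at most $N$. The classical facts about them used below can be found in [19, 20].

*Proof of Proposition 1.* By Theorems A3 and A6 of [4], for fixed $\varepsilon\in(0,1)$ and large $n$, the probability of $\|f_{D_n,\lambda_n}-f_{P,\lambda_n}\|_H>\varepsilon$ is at most $\exp(-c\varepsilon^2\lambda_n^2n)$. This is summable because $\lambda_n^2n\ge n^{\delta/(2+\delta)}$ eventually. Finally, $\|\cdot\|_\infty\le\|\cdot\|_H$. □

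*Proof of Lemma 2.* The objective $J_P$ in (1) satisfies $J_P(u)-J_P(f_{P,\lambda})\ge\lambda\|u-f_{P,\lambda}\|_H^2$. Hence

$$2\lambda\|f_{P,\lambda}-f_{Q,\lambda}\|_H^2\le(\mathcal R_P-\mathcal R_Q)(f_{Q,\lambda})-(\mathcal R_P-\mathcal R_Q)(f_{P,\lambda}).$$

Now (i) follows from (3) and $|\mathcal R_P(u)-\mathcal R_Q(u)|\le C(1+\|u\|_H)W(P,Q)$. In (ii), the vector $\xi$ on the right is a subgradient of $J_P$ at $u$. Thus $J_P(u)-J_P(f_{P,\lambda})\le\|\xi\|_H\|u-f_{P,\lambda}\|_H$. □

*Proof of Theorem 3.*

**Step 1: definition of $\Psi$.** For $t\in(0,1)$ let $B_t:=[-1/t,1/t]^m$. Choose $h(t)\le t$ of the form $2^{-i}$ such that $\|\Phi(x)-\Phi(x')\|_H\le t$ for all $x,x'\in\mathcal X\cap B_t$ with $|x-x'|_\infty\le h(t)$.

Let $\mathcal G_t$ consist of the functions $\mathbb R^m\to[-1,1]$ that vanish outside $B_t$ and are $2m/h(t)$-Lipschitz for $|\cdot|_\infty$. This set is compact in the supremum norm. By universality there is a $b(t)<\infty$ such that every $g\in\mathcal G_t$ is within $t$, uniformly on $\mathcal X$, of some $u\in H$ with $\|u\|_H\le b(t)$. Put

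$$\Psi(t):=\frac{t}{1/t+b(t)^2}\le t^2. \tag{A1}$$

**Step 2: the possible gains are summable.** Assume (4) and $|P|_1<\infty$. Write $\mathcal R:=\mathcal R_P$, $f_j:=f_{P,\ell_j}$ and $h_j:=h(\ell_j)$. For $g\in\mathcal G_{\ell_j}$ with approximant $u$, compare $f_{j+K}$ with $f_j+u$. By (3) and (A1),

$$\mathcal R(f_{j+K})\le\mathcal R(f_j+g)+\ell_j+2\ell_{j+K}\big(|P|_1/\ell_j+b(\ell_j)^2\big)\le\mathcal R(f_j+g)+C\ell_j .$$

The differences $\mathcal R(f_j)-\mathcal R(f_{j+K})$ have partial sums at most $K|P|_1$, and $\sum_j\ell_j<\infty$. Consequently

$$\sum_j\ \sup_{g\in\mathcal G_{\ell_j}}\big(\mathcal R(f_j)-\mathcal R(f_j+g)\big)<\infty, \tag{A2}$$

where all terms are nonnegative.

**Step 3: localization.** Fix $s\in[-1,1]$. For a cube $Q=z+[0,h_j)^m$ put

$$\Delta_j(Q):=\mathbb E\,\mathbf 1_Q(X)\big[L_\tau(Y-f_j(X))-L_\tau(Y-f_j(X)-s)\big].$$

Call $Q$ *active* if $Q\subset B_{\ell_j}$ and $\Delta_j(Q)>0$. Let $\omega$ be uniform on $[0,1)^m$, and let $Q_j^\omega(x)$ be the cube containing $x$ with corner $z\in\omega+h_j\mathbb Z^m$. Define $g_j^\omega(x):=s$ if this cube is active and $g_j^\omega(x):=0$ otherwise.

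The corner of $Q_j^\omega(x)$ is uniform on $x-[0,h_j)^m$. Hence $g_j:=\mathbb E_\omega g_j^\omega$ is the convolution of a function bounded by one with $h_j^{-m}\mathbf 1_{[0,h_j)^m}$. It vanishes outside $B_{\ell_j}$, so $g_j\in\mathcal G_{\ell_j}$. Jensen's inequality gives

$$\mathcal R(f_j)-\mathcal R(f_j+g_j)\ge\mathbb E_\omega\big[\mathcal R(f_j)-\mathcal R(f_j+g_j^\omega)\big]=\mathbb E_\omega\int G_j^\omega\,dP_X,$$

where $G_j^\omega$ equals $\Delta_j(Q)/P_X(Q)$ on each active grid cube $Q$ and vanishes elsewhere. By (A2) we can fix an $\omega$ for which $G_j^\omega\to0$ $P_X$-almost everywhere.

**Step 4: convergence.** Put $\mathcal C_{j,x}(q):=\mathbb E[L_\tau(Y-q)\mid X\in Q_j^\omega(x)]$. For large $j$ the cube $Q_j^\omega(x)$ lies in $B_{\ell_j}$, and $f_j$ oscillates on it by at most $\ell_j\|f_j\|_H\le(\ell_j|P|_1)^{1/2}$. Step 3 therefore yields, for almost all $x$,

$$\limsup_j\ \big[\mathcal C_{j,x}(f_j(x))-\mathcal C_{j,x}(f_j(x)+s)\big]\le0. \tag{A3}$$

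By martingale convergence, for almost all $x$ we have $\mathcal C_{j,x}(q)\to\mathcal C_x(q)$ for all rational $q$. Since these functions are 1-Lipschitz, this holds for all $q$.

Let $s>0$ and $q_-:=\min F^*_{\tau,P}(x)$. Whenever $f_j(x)\le q_--2s$, convexity shows that the bracket in (A3) is at least

$$\mathcal C_{j,x}(q_--2s)-\mathcal C_{j,x}(q_--s).$$

This has a positive limit, because $\mathcal C_x$ is strictly decreasing on $(-\infty,q_-]$. Hence $\liminf_jf_j(x)\ge q_--2s$ almost everywhere. Let $s\downarrow0$ through the rationals, and argue symmetrically with $s<0$. Proposition 1 completes the proof. □

*Proof of the Remark.* The proofs of Proposition 1 and (A3) use only that the loss is nonnegative, convex and Lipschitz in the prediction, with finite risk at $0$. For the hinge loss and $P(Y=1\mid x)>1/2$, the conditional risk is strictly decreasing on $(-\infty,1]$, so $\liminf_jf_j(x)\ge1$. The other case is symmetric.

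For least squares, Step 2 follows from $\mathcal R(f_j+u)^{1/2}\le\mathcal R(f_j+g)^{1/2}+\ell_j$, with $\mathbb EY^2$ in place of $|P|_1$. Step 4 holds because $(y-q)^2-(y-q-s)^2$ is 2-Lipschitz in $q$ and the first two conditional moments converge. With $\Sigma_P:=\mathbb E_P\,\Phi\otimes\Phi$, the normal equations give

$$\lambda\|f_{D_n,\lambda}-f_{P,\lambda}\|_H\le\|(\mathbb E_{D_n}-\mathbb E_P)Y\Phi\|_H+\|\Sigma_{D_n}-\Sigma_P\|_{\rm HS}\,\|f_{P,\lambda}\|_H .$$

Both averages are almost surely $o(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$, by Kolmogorov's strong law in Hilbert spaces. Since $\|f_{P,\lambda}\|_H=O(\lambda^{-1/2})$, this replaces Proposition 1. □

*Proof of Proposition 4.* The moment conditions make $\Phi$ Hölder continuous, so we can take $h(t)\ge t^C$ for small $t$. Let $\psi$ be a real Schwartz function with integral one and Fourier transform supported in the unit ball. For $g\in\mathcal G_t$ put $u:=g*\Omega^m\psi(\Omega\,\cdot)$ with $\Omega:=C/(t\,h(t))$. For $C$ large we have $\|u-g\|_\infty\le t$, and

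$$\|u\|_H^2\le C\int|\hat u|^2/S\le Ct^{-m}\big/\inf_{|\xi|\le\Omega}S(\xi).$$

The same smoothing proves universality. For small $t$, the function (A1) can thus be taken to be at least $t^C$ for Matérn type, and at least $\exp(-t^{-C})$ for analytic type.

If $\ell_{j+K}\le\ell_j^2$ for all $j$, then $\ell_{j+rK}\le\ell_j^{2^r}$. If $\ell_{j+K}\le e^{-1/\ell_j}$ for all $j$, then $\ell_{j+2K}\le\exp(-e^{1/\ell_j})$. In either case $\Lambda$ is sparse for (A1). □

We turn to the negative results. Let $k$ be of analytic type, and identify a segment of $\mathcal X$ with $I:=[-1,1]$. On $I$ the kernel has the form (5), with a univariate density $S_1$ that has an exponential moment. Thus $\Phi$ is smooth on $I$, and the vectors $\Phi^{(r)}(x)$ have the same inner products as the functions $(i\xi)^re^{i\xi x}$ in $L_2(S_1)$. In particular they are linearly independent, and $\|\Phi^{(r)}(x)\|_H\le C^{r+1}r!$.

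Functions in the unit ball of $H$ therefore have uniformly bounded holomorphic extensions to a neighbourhood of $I$. Bernstein's approximation theorem gives

$$\inf_{p\in\mathcal P_N}\|u-p\|_{C(I)}\le Ce^{-cN}\|u\|_H . \tag{A4}$$

Let $\mathcal M$ be the space of distributions on $I\times\mathbb R$ with $|P|_1<\infty$. It is complete under $W$. For $M\in\mathbb N$ define

$$E_M(P):=\Big\{x\in I:\sup_{\lambda\in\Lambda}|f_{P,\lambda}(x)|>M\Big\},\qquad U_M:=\{P\in\mathcal M:P_X(E_M(P))>1-1/M\}.$$

The set $U_M$ is open. Indeed, for $P\in U_M$ there are a finite $\Lambda_0\subset\Lambda$ and an $M'>M$ such that the open set $\{\max_{\lambda\in\Lambda_0}|f_{P,\lambda}|>M'\}$ has $P_X$-measure above $1-1/M$. Lemma 2(i) and the portmanteau theorem now apply.

**Lemma A1.** *Suppose that a separated subset of $\Lambda$ violates (6). For every $K\ge2$ and $\beta\in(0,1)$ there is a sequence of tuples $t_1>\dots>t_K$ in $\Lambda$ along which*

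$$t_1\to0,\qquad t_{i+1}/t_i\to0\quad(i<K),\qquad\log(1/t_K)\le t_1^{-\beta}.$$

*Proof.* The subset has arbitrarily many elements in windows $[e^{-1/t},t]$, necessarily with $t\to0$. At least half of them lie in one of the intervals $[e^{-1/t},t^{1/\beta}]$ and $[t^{1/\beta},t]$. For small $t$, any two points $t',t''$ of the same interval satisfy $\log(1/t'')\le(t')^{-\beta}$. Choose $K$ of these elements with index gaps tending to infinity. □

Call $P\in\mathcal M$ *simple* if it consists of finitely many atoms with distinct inputs.

**Lemma A2.** *Assume the hypothesis of Lemma A1. Let $P$ be simple, let $(a,y)$ be an atom of mass $p$ with $a<1$, and let $M\in\mathbb N$ and $\varepsilon>0$. This atom can be replaced by new atoms of total mass $p$ such that the resulting $P'$ is simple, $W(P,P')<\varepsilon$, and new atoms of mass at least $(1-\varepsilon)p$ have their inputs in $E_M(P')$.*

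*Proof.* Let $A$ be the set of inputs of the other atoms. Fix a large $K$, to be specified at the end. All limits are taken along the tuples of Lemma A1 with $\beta:=1/(5K^2)$. Put

$$\rho:=t_1^{1/(2K)},\qquad B:=\rho^{-2(K-1)},\qquad\vartheta:=K^{-1/4},$$

so that $t_1B=\rho^2$. For $0\le j\le K$ let

$$x_j:=a+j\rho,\qquad w_j:=(-1)^{K-j}2^{-K}\binom Kj .$$

Then $\sum_j|w_j|=1$ and $|w_j|\le K^{-1/2}$. Assign the responses $y_0:=y+\vartheta/w_0$ and $y_j:=y$ for $j\ge1$, so that $\sum_jw_jy_j=\vartheta$. The $K$th difference $v:=\sum_jw_j\Phi(x_j)$ has norm $O(\rho^K)$.

**Step 1: interpolants that omit one point.** For $1\le i\le K$ let $V_i$ be the span of the $\Phi(x)$ with $x\in A\cup\{x_j:j\ne i\}$. Let $u_i\in V_i$ interpolate the responses at these points.

As a basis of $V_i$ use the $\Phi(x)$, $x\in A$, and the Newton divided differences of $\Phi$ of orders $0,\dots,K-1$ at the nodes $x_j$, $j\ne i$. The latter converge to $\Phi^{(r)}(a)/r!$, so the Gram matrix converges to a positive definite matrix $\Gamma$. With $\kappa:=2^K/K!$, the last basis vector is

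$$B^{1/2}\kappa\sum_j(j-i)w_j\Phi(x_j).$$

Its inner product with $u_i$ is $-B^{1/2}\kappa i\vartheta$. The inner products of $u_i$ with the other basis vectors are $O(\rho B^{1/2})$. Hence $u_i$ has coordinates $B^{1/2}(-\kappa i\vartheta\,\Gamma^{-1}e+o(1))$, where $e$ is the last unit vector. It follows that $\|u_i\|_H=O(B^{1/2})$ and

$$u_i=B\sum_{j\ne i}\big(-c_0\,i(j-i)+o(1)\big)w_j\Phi(x_j)+\sum_{x\in A}O(B^{1/2})\,\Phi(x), \tag{A5}$$

with $c_0:=\kappa^2\vartheta\,e^{\top}\Gamma^{-1}e>0$.

Let $v_i$ be the component of $v$ orthogonal to $V_i$. The projection $v-v_i$ has coordinates $O(\rho^K)$ in our basis, and hence coefficients $O(\rho)$ with respect to the $\Phi(x)$. So $v_i$ has bounded coefficients, and its coefficient at $x_i$ is exactly $w_i$.

**Step 2: points of small mass.** By (A4), some $N=O(\log(1/t_K))$ makes the error in (A4) at most $t_K^2\|u\|_H$. The choice of $\beta$ gives $\rho N^{2K}\to0$.

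Choose a finite $Z\subset I$, disjoint from $A$ and the $x_j$, with $\|q\|_{C(I)}\le2\max_Z|q|$ for all $q\in\mathcal P_N$. Markov's inequality $\|q'\|_{C(I)}\le N^2\|q\|_{C(I)}$ gives

$$\Big|\sum_jw_jq(x_j)\Big|\le2\rho^KN^{2K}\max_Z|q| .$$

By the Hahn–Banach theorem there are numbers $\nu_z$ with $\sum_z|\nu_z|\le2\rho^KN^{2K}$ such that $\sum_jw_jq(x_j)+\sum_z\nu_zq(z)=0$ on $\mathcal P_N$. Discard the points with $\nu_z=0$. By the choice of $N$,

$$\sigma:=v+\sum_z\nu_z\Phi(z)\quad\text{satisfies}\quad\|\sigma\|_H=O(t_K^2). \tag{A6}$$

**Step 3: the new atoms.** Let $\pi(r):=r/\tau$ for $r>0$ and $\pi(r):=r/(\tau-1)$ for $r<0$. Put $\eta_0:=\rho$, $\eta_K:=0$ and $\eta_j:=B\sqrt{t_jt_{j+1}}$ for $0<j<K$. All $\eta_j$ tend to zero, and for $1\le i\le K$,

$$\eta_i=o(Bt_i),\qquad Bt_i=o(\eta_j)\quad(j<i). \tag{A7}$$

Give $x_j$ the mass $\alpha(1+\eta_j)\pi(w_j)$ and give $z\in Z$ the mass $\alpha\pi(\nu_z)$, where $\alpha$ makes the total equal to $p$. Then $\alpha\le p$, and $\alpha$ has a positive limit. Define

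$$\tilde u_i:=u_i+\frac{\alpha\eta_i}{2t_i}\,v_i,\qquad T:=1+\max_i\|\tilde u_i\|_H=O(B^{1/2}).$$

Give $z$ the response $T\operatorname{sgn}\nu_z$. This defines $P'$.

Since $v_i\perp V_i$, the function $\tilde u_i$ interpolates the same responses as $u_i$. Therefore

$$w_i\big(y_i-\tilde u_i(x_i)\big)=\vartheta-\langle v,\tilde u_i\rangle=\vartheta+O(\rho). \tag{A8}$$

**Step 4: near optimality of $\tilde u_i$.** Write $2t_i\tilde u_i+\alpha\sigma=\sum_xF_x\Phi(x)$, and let $\mu_x$ be the masses of $P'$. We check that eventually $F_x/\mu_x$ is a subgradient of $L_\tau$ at the residual of $\tilde u_i$ at $x$.

- At $z\in Z$ we have $F_z=\alpha\nu_z$, and the residual has the sign of $\nu_z$.
- At $x_i$ we have $F_{x_i}=\alpha(1+\eta_i)w_i$, and by (A8) the residual has the sign of $w_i$.
- At $x\in A$ the residual is zero, $\mu_x$ is fixed and $F_x\to0$.
- At $x_j$ with $j\ne i$ the residual is zero, and (A5) and (A7) give
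$$F_{x_j}/w_j=\alpha+2t_iB\big(-c_0\,i(j-i)+o(1)\big).$$
This is positive. It is below $\alpha$ if $j>i$, and below $\alpha(1+\eta_j)$ if $j<i$. Thus $F_{x_j}/\mu_{x_j}\in[\tau-1,\tau]$.

Lemma 2(ii) and (A6) now give $\|f_{P',t_i}-\tilde u_i\|_H=O(t_K)$. By (A8), eventually

$$|f_{P',t_i}(x_i)|\ge K^{1/4}/2-|y|,\qquad 1\le i\le K .$$

With $\tau_*:=\min\{\tau,1-\tau\}$, the mass of $\{x_0\}\cup Z$ is at most $2^{-K}p/\tau_*+o(1)$. Transporting the old atom to the new ones gives

$$W(P,P')\le\vartheta/\tau_*+O(\rho)+O(T\rho^KN^{2K})=\vartheta/\tau_*+o(1).$$

A sufficiently large $K$ therefore yields all assertions. □

*Proof of Theorem 5.* Condition (6) implies (4) for $\Psi(t)=e^{-1/t}$, so it is sufficient by Proposition 4.

Suppose that a separated subset of $\Lambda$ violates (6). Simple distributions with inputs in $[-1,1)$ are dense in $\mathcal M$. Take one and apply Lemma A2 to each of its original atoms in turn. By Lemma 2(i), each $\varepsilon<1/M$ can be chosen so small that the finitely many inputs already placed in $E_M$ remain there. Hence the open set $U_M$ is dense.

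The set of $P$ with $\mathbb E_P|Y-g(X)|<1/M$ for some Lipschitz $g$ is also open, and it contains all simple distributions. By Baire's theorem some $P$ lies in both sets for every $M$. Under this $P$, the response is a function of $X$ and $\sup_{\lambda\in\Lambda}|f_{P,\lambda}|=\infty$ $P_X$-almost everywhere. Proposition 1 gives (7). □

For Theorem 6 we first solve a periodic problem. Integrals and the measure $|\cdot|$ on $\mathbb T:=\mathbb R/2\pi\mathbb Z$ are normalized to total mass one.

**Lemma A3.** *For every $M\ge1$ there are $\zeta>0$, a measurable family $(\Pi_\theta)_{\theta\in\mathbb T}$ of distributions on $[-3,3]$ with $\Pi_\theta(dy)\ge\zeta\,dy$ there, and degrees $d_1,\dots,d_r$ with the following property. Put $\mathcal C_\theta(z):=\int L_\tau(y-z)\,\Pi_\theta(dy)$. The functional $q\mapsto\int\mathcal C_\theta(q(\theta))\,d\theta$ has minimizers $q_i$ over $\mathcal T_{d_i}$ such that*

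$$\min_\theta|q_i(\theta)|<2\quad\text{and}\quad\big|\{\max_i|q_i|>M\}\big|>1-1/M .$$

*Proof.* Here $C$ depends only on $\tau$.

**Step 1: a large set of minimizers.** For $N\in\mathbb N$ let $\varphi(\theta):=\cos N\theta-\cos(\pi(1-\tau))$. Let $Z$ be its set of $2N$ simple zeros and $s:=\operatorname{sgn}\varphi$. Put

$$\mathcal K:=\{q\in\mathcal T_{N-1}:sq\le1\},\qquad R_0(q):=\int L_\tau(s-q).$$

Every $q\in\mathcal K$ satisfies $|q|\le1$ on $Z$, so $\mathcal K$ is compact and convex.

The function $h_0:=\tau-\mathbf 1_{\{s<0\}}$ has period $2\pi/N$ and mean zero, so it is orthogonal to $\mathcal T_{N-1}$. On this space we therefore have $R_0(q)\ge\int h_0(s-q)=R_0(0)$, with equality exactly on $\mathcal K$.

For $q\in\mathcal T_{N-1}$, the quotient $q/\varphi$ tends to zero as $|\operatorname{Im}\theta|\to\infty$. Partial fractions give

$$\frac{q(\theta)}{\varphi(\theta)}=\sum_{t\in Z}c_t\cot\frac{\theta-t}2,\qquad c_t:=\frac{q(t)}{2\varphi'(t)},\qquad\sum_{t\in Z}c_t=0. \tag{A9}$$

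If $q\in\mathcal K$, then $|c_t|\le C/N$.

**Step 2: a functional that detects peaks.** Fix $a,\varepsilon\in(0,1)$. Let $\kappa(t):=\cot(t/2)\mathbf 1_{\{a<|t|\le\pi\}}$, and choose a trigonometric polynomial $G$ with $\int|G+\kappa|<1$. For a divisor $\omega$ of $N$ put

$$T_\omega(q):=\sum_{t\in Z}c_tG(\omega t),\qquad A_\omega:=\{\theta:\omega\theta\in[-a/2,a/2]\bmod2\pi\}.$$

We claim that if $N/\omega$ is large enough and $q\in\mathcal K$ has period $2\pi/\omega$, then

$$|q/\varphi-T_\omega(q)|\le C/\varepsilon\quad\text{and}\quad|\varphi|\ge\varepsilon/C \tag{A10}$$

on $A_\omega$ outside a set of measure $\varepsilon|A_\omega|$.

The substitution $\theta'=\omega\theta$ reduces this to $\omega=1$. For $|\theta|\le a/2$, (A9) expresses $q/\varphi-T_1(q)$ as

$$\sum_{|t|\le a}c_t\cot\frac{\theta-t}2+\sum_{|t|>a}c_t\Big(\cot\frac{\theta-t}2+\cot\frac t2\Big)-\sum_tc_t(G+\kappa)(t).$$

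The bracket in the second sum is at most $Ca/t^2$ in modulus. Comparison with Riemann integrals bounds the last two sums by $C$ for large $N$. The first sum is the conjugate function of a measure of total variation at most $Ca$. By Kolmogorov's weak-type inequality, its modulus exceeds $u$ on a set of measure at most $Ca/u$. This proves the first bound in (A10). The second holds because $\varphi$ has simple zeros and $A_1$ contains many of its periods.

Next let

$$U(\theta):=\sum_{j\le1/a}\frac{\cos j\theta}j,\qquad V(\theta):=\sum_{j\le1/a}\frac{\sin j\theta}j,\qquad q^\circ:=-\tfrac14\big(U(\omega\theta)\varphi+V(\omega\theta)\sin N\theta\big).$$

The classical bounds $U\ge-1$ and $|V|\le2$ give $sq^\circ\le1$. Since

$$U(\omega\theta)\cos N\theta+V(\omega\theta)\sin N\theta=\sum_{j\le1/a}j^{-1}\cos\big((N-j\omega)\theta\big),$$

we have $q^\circ\in\mathcal K\cap\mathcal T_{N-\omega}$ for large $N/\omega$. On $A_\omega$ we have $U(\omega\theta)\ge\frac12\log(1/a)$. Applying (A10) to $q^\circ$ yields

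$$\min_{\mathcal K\cap\mathcal T_{N-\omega}}T_\omega\le-\tfrac18\log(1/a)+C/\varepsilon. \tag{A11}$$

**Step 3: different peaks at different degrees.** Let $r:=\lceil2\pi a^{-1}\log(3M)\rceil$. For a large integer $b>\deg G$ put

$$N:=b^r,\qquad\omega_i:=b^{r-i},\qquad d_i:=N-\omega_i,\qquad\mathcal K_i:=\mathcal K\cap\mathcal T_{d_i}.$$

For $j>i$ the functional $T_{\omega_j}$ vanishes on $\mathcal T_{d_i}$, by the last identity of (A9) applied to $qG(\omega_j\,\cdot)$. For $j\le i$ it is invariant under translation by $2\pi/\omega_i$. For large $\Gamma$ define

$$F(q):=\int\!\!\int_{-3}^3L_\tau(y-q(\theta))\,dy\,d\theta+\sum_{j=1}^r\Gamma^jT_{\omega_j}(q).$$

All $q\in\mathcal K$ satisfy $|q|\le2$ on a common neighbourhood $O$ of $Z$. Hence the first term is strictly convex on $\mathcal K$, and $F$ has a unique minimizer $\bar q_i$ on $\mathcal K_i$. By invariance, $\bar q_i$ has period $2\pi/\omega_i$.

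On $\mathcal K_i$ we have $\Gamma^{-i}F=T_{\omega_i}+O(1/\Gamma)$. For large $\Gamma$, (A10) and (A11) therefore give

$$|\bar q_i|\ge\frac\varepsilon C\Big(\tfrac18\log(1/a)-\frac C\varepsilon\Big) \tag{A12}$$

on $A_{\omega_i}$ outside a set of measure $\varepsilon a/(2\pi)$.

Choose $\varepsilon$ with $\varepsilon(1+\log(3M))<1/(3M)$, so that these exceptional sets have total measure below $1/(3M)$. Then choose $a$ so that the right side of (A12) exceeds $M+1$. As $b\to\infty$, the vector $(\omega_1\theta,\dots,\omega_r\theta)$ becomes equidistributed on $\mathbb T^r$, so

$$\Big|\bigcup_iA_{\omega_i}\Big|\to1-\Big(1-\frac a{2\pi}\Big)^r\ge1-\frac1{3M}.$$

Fixing $b$ and then $\Gamma$, we obtain $|\{\max_i|\bar q_i|>M+1\}|>1-1/M$.

**Step 4: realization by distributions.** Consider the functionals $q\mapsto\int\psi sq$, where $\psi\ge0$ is bounded and supported in $O$. They form a convex cone in the dual of $\mathcal T_{N-1}$. If this cone were not the whole dual, some $q\ne0$ would satisfy $sq\ge0$ on $O$. Such a $q$ would vanish at the $2N$ points of $Z$, which is impossible. So some $\psi$ represents $\sum_j\Gamma^jT_{\omega_j}$.

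For small $\zeta>0$ define the distributions

$$\Pi_\theta:=\delta_{s(\theta)}+\zeta\big[\psi(\theta)(\delta_{-3s(\theta)}-\delta_{s(\theta)})+\mathbf 1_{[-3,3]}(y)\,dy-6\delta_{s(\theta)}\big].$$

The corresponding risk is $R_0+\zeta R_1$, with $R_1$ continuous and independent of $\zeta$. For $q\in\mathcal K$, the difference $L_\tau(-3s-q)-L_\tau(s-q)$ equals $sq$ on $O$, up to a term independent of $q$. Thus $R_1-F$ is constant on $\mathcal K$.

Minimizers $q_i$ of $R_0+\zeta R_1$ over $\mathcal T_{d_i}$ exist and stay bounded as $\zeta\to0$, because the responses are bounded. They satisfy $R_1(q_i)\le R_1(\bar q_i)$ and $R_0(q_i)\to R_0(0)$. Hence $q_i\to\bar q_i$, and a small $\zeta$ proves the lemma. □

**Lemma A4.** *Let $k$ be a Gaussian kernel on $I$. Let $\Pi$ be as in Lemma A3, and let $(d,q)$ be one of the pairs $(d_i,q_i)$. Fix a polynomial $f_0$ and $\varepsilon>0$. For $l\in\mathbb N$ let $P_l$ be the law of $(X,f_0(X)+\varepsilon Y')$, where $X=\cos\theta$ is uniform on $I$, $\theta\in[0,\pi]$, and $Y'$ has conditional law $\Pi_{l\theta}$. If $\log(1/t_l)\sim(d+\frac13)\,l\log l$, then*

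$$f_{P_l,t_l}(X)-f_0(X)-\varepsilon q(l\theta)\to0\quad\text{in probability as }l\to\infty .$$

*Proof.* Let $d\mu:=\frac12\sin\theta\,d\theta$ be the law of $\theta$.

**Step 1: reduction to polynomials.** For $u\in H$, $N\ge1$ and $p\in\mathcal P_N$,

$$\operatorname{dist}_{C(I)}(u,\mathcal P_N)\le\frac{C^N}{\sqrt{N!}}\|u\|_H,\qquad\|e^{-x^2/\gamma^2}p\|_H\le C^N\sqrt{N!}\,\|p\|_{C(I)} . \tag{A13}$$

The first bound follows from Taylor's formula and $\|\Phi^{(r)}(x)\|_H^2=\gamma^{-2r}(2r)!/r!$. For the second, note that $k(x,x')=\sum_je_j(x)e_j(x')$ with $e_j(x):=(2^j/j!)^{1/2}(x/\gamma)^je^{-x^2/\gamma^2}$, and that the coefficients of $p$ are at most $C^N\|p\|_{C(I)}$.

We construct a competitor. Multiply the odd part of $q(l\theta)$ by the Fejér mean of $\operatorname{sgn}\sin\theta$ of order $\lfloor\sqrt l\rfloor$, and add the even part. This gives a polynomial in $\cos\theta$. Multiply it by $\varepsilon$, add $f_0$, and multiply the result by the Taylor polynomial of $e^{x^2/\gamma^2}$ of degree $\lfloor\sqrt l\rfloor$.

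We obtain uniformly bounded polynomials $p_l$ of degree at most $dl+o(l)$ such that $e^{-x^2/\gamma^2}p_l-f_0-\varepsilon q(l\theta)\to0$ in $L_1(\mu)$. By (A13), the penalty $t_l\|e^{-x^2/\gamma^2}p_l\|_H^2$ tends to zero.

By (3) and (A13), we also have $f_{P_l,t_l}=f_0+\varepsilon p(\theta)+o(1)$ uniformly, where $p$ is an even trigonometric polynomial of degree at most $(d+\frac12)l$, depending on $l$. Comparison with the competitor gives

$$\int\mathcal C_{l\theta}(p(\theta))\,d\mu\le\int\mathcal C_{l\theta}(q(l\theta))\,d\mu+o(1). \tag{A14}$$

In particular $\|p\|_{L_1(\mu)}=O(1)$, and Nikolskii's inequality gives $\|p\|_\infty=O(l^2)$. It remains to show that $g:=p-q(l\,\cdot)$ tends to zero in $\mu$-measure.

**Step 2: convergence on a periodic set.** Since $q$ is a minimizer over $\mathcal T_d$, there is a bounded measurable $h\perp\mathcal T_d$ with $h(\theta)\in\partial\mathcal C_\theta(q(\theta))$ almost everywhere. Put

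$$\beta(\theta):=\mathcal C_{l\theta}(p(\theta))-\mathcal C_{l\theta}(q(l\theta))-h(l\theta)g(\theta).$$

Then $0\le\beta\le C(1+\mathcal C_{l\theta}(p))$.

Let $\chi:(0,\pi)\to[0,1]$ be smooth with compact support. The function $h(l\,\cdot)g$ is $O(l^2)$ and has no frequencies in $(-l/2,l/2)$. The Fourier coefficients of $\chi\sin\theta$ decay faster than any power, so $\int\chi\,h(l\theta)g\,d\mu\to0$. Now (A14) yields

$$\int\chi\beta\,d\mu+\int(1-\chi)\,\mathcal C_{l\theta}(p)\,d\mu\le C\int(1-\chi)\,d\mu+o(1).$$

Letting $l\to\infty$ and then $\chi\uparrow1$, we find $\int\beta\,d\mu\to0$.

Let $E\subset\mathbb T$ be an interval on which $|q|<2$. Since $\Pi_\theta(dy)\ge\zeta\,dy$ on $[-3,3]$, we have $\beta\ge\frac\zeta2\min\{g^2,|g|\}$ wherever $l\theta\in E$. Therefore

$$\int_{\{l\theta\in E\}}|g|\,d\mu\to0. \tag{A15}$$

**Step 3: extension to the interval.** The polynomial $\tilde g:=g\sin\theta$ has degree at most $(d+1)l$ for $l\ge2$, and it is bounded in $L_1(\mathbb T)$. The exponentials are linearly independent on $E$. Hence there is a bounded $b$, supported in $E$, with $\hat b(0)=1$ and $\hat b(j)=0$ for $0<|j|\le3(d+1)$.

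Let $V_l$ be the de la Vallée Poussin kernel whose Fourier coefficients equal one up to $(d+1)l$ and vanish from $2(d+1)l$ on. Then

$$\tilde g=V_l*\big(\tilde g\,b(l\,\cdot)\big).$$

Since $\|V_l\|_1\le3$, the contribution of $[0,\pi]$ to this convolution tends to zero in $L_1$ by (A15). Since $V_l\to0$ uniformly away from $0$, the contribution of $[-\pi,0]$ tends to zero locally uniformly on $(0,\pi)$. Thus $g\to0$ in $\mu$-measure. □

*Proof of Theorem 6.* An affine change of variables only changes $\gamma$, so let $\mathcal X=I$. The law of $(X,f(X))$ depends continuously on $f\in C(I)$. Hence the set $O_M$ of those $f$ for which this law belongs to $U_M$ is open. By Baire's theorem and Proposition 1, it suffices to show that $O_M$ is dense.

Fix a polynomial $f_0$ and $\varepsilon>0$. Apply Lemma A3 with some $M'>M$ such that $\varepsilon M'>M+\|f_0\|_\infty+1$. Because $\log\lambda_{n+1}/\log\lambda_n\to1$, for each $d_i$ we can choose the parameters $t_l$ of Lemma A4 from $\Lambda$. Moreover, $l\theta$ becomes equidistributed on $\mathbb T$ as $l\to\infty$. Lemmas A3 and A4 therefore show that $P_l\in U_M$ for some $l$.

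Finally, $P_l$ is a $W$-limit of laws of $(X,f(X))$ with $f$ continuous and $\|f-f_0\|_\infty\le3\varepsilon$. To see this, divide $I$ into short intervals. On each of them, let $(f-f_0)/\varepsilon$ be the rescaled quantile function of $Y'$ given that $X$ lies in this interval. Then approximate in $L_1$ by a continuous function with values in $[-3,3]$. Since $U_M$ is open, one such $f$ belongs to $O_M$. □
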